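\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{booktabs,amsmath,amssymb,amsthm,graphicx}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand\R{\mathbb{R}}
\newcommand\bW{\mathbf{W}}
\newcommand\bY{\mathbf{Y}}
\newcommand\bR{\mathbf{R}}
\newcommand\bx{\mathbf{x}}
\newcommand\by{\mathbf{y}}
\newcommand\E{\mathcal{E}}
\newcommand\F{\mathcal{F}}
\newcommand\C{\mathcal{C}}
\newcommand\bbE{\mathbb{E}}
\newcommand\bbP{\mathbb{P}}
\newcommand\rT{\mathrm{T}}
\newcommand\gp{\mathrm{gp}}
\newcommand\bal{\mathrm{bal}}
\newcommand\rt{\mathrm{rt}}
\newcommand\pn[1]{\|#1\|_{\mathrm{par}}}

\begin{document}
\begin{frontmatter}
\title{Routed Group Convolution: An Asymptotically Optimal Group Convolution Based on Sharp Approximability Estimates}
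\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Group convolution saves computation by cutting the connections between $N$ groups of channels. For their balanced group convolution (BGC), Lee, Park and Lee bounded the resulting normalized error by $K(1-1/N)^3$, and by $K(1-1/N)^2/n$ for independent centered weights, where $K$ is the kernel size and $n$ is the number of input channels. We compute the error of BGC exactly and show that, for $N\ge3$, the best constants are $K(1-1/N)/n$ and $K(1-2/N)/n$. We then introduce \textit{routed group convolution}. With $m$ output channels and $L=2Kmn/N$ operations per position, which is within the cost of BGC, it attains the constant $(K/n)L^{-(4-o(1))/N}$ for wide layers, with no assumption on the weights. A lower bound for linear programs with arbitrary real coefficients shows that the exponent is optimal for all programs of moderate multiplicative depth, and for all programs when $N$ grows subpolynomially to infinity.
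\end{abstract}

\begin{keyword}
Convolutional layer \sep Group convolution \sep Approximability estimate \sep Arithmetic complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}
Wide convolutional layers are expensive: a layer with $n$ input channels, $m$ output channels and kernel size $K$ applies $Kmn$ weights at every position. Group convolution (GC) divides this cost by $N$ by splitting the channels into $N$ groups that do not interact \citep{alexnet}. To recover the accuracy lost in this way, later designs let the groups exchange information through a channel permutation \citep{shuffle}, a learned grouping \citep{condense,flgc}, or a coarse layer \citep{tlgc}.

\citet{bgc} put this subject on a quantitative footing. They defined the approximability of a family of layers as its mean squared error in imitating a random standard convolution. They also introduced balanced group convolution (BGC), which adds to GC a convolution of the mean of the groups. Their main theorem bounds the normalized error of BGC by $K(1-1/N)^3$, and by $K(1-1/N)^2/n$ for independent centered weights. We know of no later improvement of these bounds. Two questions remain:
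\begin{quote}
\textit{What is the true approximability of BGC? What is the best approximability that any layer can achieve at the same cost?}
\end{quote}

The first question has an exact answer, which improves the general bound by a factor of order $n$. For the second, we place a learned routing between two group convolutions with small groups, and call the result \textit{routed group convolution} (RGC). A route costs one addition, but it is selected from polynomially many candidates, so it removes logarithmically more error than a weight in a fixed position does. The principle comes from classical work on linear circuits and from linear computation coding, which we discuss in Section~\ref{sec:comp}.

Our contributions are the following.
\begin{itemize}
\item We find the best constants in the approximability estimates of GC and BGC, for all layer sizes (Theorems~\ref{thm:gc} and~\ref{thm:bgc}).
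\item We prove that RGC with $L=2Kmn/N$ operations per position attains $(K/n)L^{-(4-o(1))/N}$ (Theorem~\ref{thm:rgc}). For fixed $N$, this is smaller than the best constant for BGC by a power of the layer size.
\item We prove a lower bound for general linear layers, which identifies the optimal exponent (Theorem~\ref{thm:low} and Corollary~\ref{cor:opt}).
\end{itemize}

Section~\ref{sec:gc} fixes the setting. Section~\ref{sec:main} contains the results and their proofs, Section~\ref{sec:comp} relates them to earlier work, and Section~\ref{sec:conc} discusses their limitations.

\section{Group convolution}\label{sec:gc}
An input is $\bx=(x_1,\dots,x_n)$ with $x_j\in\R^D$. A standard convolution $\bW$ has kernels $w_{ij}\in\R^K$ and outputs
\[
y_i=\sum_{j=1}^nT(w_{ij})x_j\quad(1\le i\le m),\qquad T(w)=\sum_{\tau=1}^Kw_\tau T_\tau,
\]
where $T_1,\dots,T_K$ are distinct shifts with zero or circular padding. Since shifts do not increase norms,
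\begin{equation}\label{eq:young}
\|T(w)x\|^2\le K\|w\|^2\|x\|^2 .
\end{equation}
We identify $\bW$ with the $m\times Kn$ matrix of its parameters, whose Frobenius norm is $\pn{\bW}$. At each position, this matrix acts on the $Kn$ shifted channels $\hat\bx=(T_\tau x_j)_{j,\tau}$.

Let $N\ge2$ divide $m$ and $n$. Split the input and output into $N$ equal groups $\bx^l$ and $\by^k$, and let $\bW^{kl}$ be the corresponding blocks. The families $\F_\gp$ of GC and $\F_\bal$ of BGC consist of the maps
\[
\by^k=\bY^k\bx^k\qquad\text{and}\qquad \by^k=\bY^k\bx^k+\bar\bY^k\bar\bx,\quad \bar\bx=\frac1N\sum_{l=1}^N\bx^l,
\]
respectively, with arbitrary convolutions $\bY^k$ and $\bar\bY^k$. Following \citet{bgc}, the approximability of a family $\F$ is
\[
\E(\F)=\bbE_\bW\Big[\inf_{\bY\in\F}\bbE_\bx\|\bW\bx-\bY\bx\|^2\Big].
\]
All random variables have finite second moments, and we put
\[
M=\bbE\pn{\bW}^2\,\bbE\|\bx\|^2,\qquad M_0=\bbE\pn{\bW}^2\,\bbE\|\bx-\bbE\bx\|^2\le M.
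\]
The two hypotheses of that paper are as follows.

\begin{assumption}\label{a1}
The kernels $w_{ij}$ have a common distribution, the channels $x_j$ are i.i.d., and $\bW$ is independent of $\bx$.
\end{assumption}
\begin{assumption}\label{a2}
The kernels $w_{ij}$ are i.i.d.\ and centered.
\end{assumption}

Theorem~3.6 of \citet{bgc} gives $\E(\F_\bal)\le K(1-1/N)^3M$ under Assumption~\ref{a1}, and $\E(\F_\bal)\le(K/n)(1-1/N)^2M$ under both assumptions.

For lower bounds we use the \textit{Gaussian model}, in which the padding is circular and all entries of $\bW$ and $\bx$ are independent standard normal variables. It satisfies both assumptions. Here $\bbE_\bx\|\bR\bx\|^2=D\pn{\bR}^2$ for every convolution $\bR$. Hence, with $d=Kmn$,
\begin{equation}\label{eq:delta}
\E(\F)=\frac{\Delta(\F)}{n}M,\qquad \Delta(\F)=\frac1d\,\bbE\inf_{\bY\in\F}\pn{\bW-\bY}^2 .
\end{equation}

\section{Main results}\label{sec:main}
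We first settle the approximability of GC and BGC. We then define RGC, estimate its error, and show that its cost cannot be used substantially better.

\subsection{Sharp estimates for GC and BGC}
For i.i.d.\ channels, let $\mu=\bbE x_1$ and $\sigma^2=\bbE\|x_1-\mu\|^2$, so that $\bbE\|\bx\|^2=n(\sigma^2+\|\mu\|^2)$. Define two seminorms on kernels by
\[
|w|_A^2=\bbE\|T(w)(x_1-\mu)\|^2,\qquad |w|_B^2=\|T(w)\mu\|^2.
\]
For a block of kernels, $\|\cdot\|_A^2$ is the sum of $|\cdot|_A^2$ over the block.

\begin{lemma}\label{lem:split}
If the channels are i.i.d.\ and $\bR$ is a fixed convolution with kernels $r_{ij}$, then
\begin{equation}\label{eq:split}
\bbE\|\bR\bx\|^2=\sum_{i=1}^m\Big(\sum_{j=1}^n|r_{ij}|_A^2+\Big|\sum_{j=1}^nr_{ij}\Big|_B^2\Big).
\end{equation}
Moreover, $|w|_A^2\le K\sigma^2\|w\|^2$ and $|w|_B^2\le K\|\mu\|^2\|w\|^2$.
\end{lemma}
\begin{proof}
The $i$th output is $\sum_jT(r_{ij})(x_j-\mu)+T(\sum_jr_{ij})\mu$. The terms of the first sum are independent and centered, which gives \eqref{eq:split}. The inequalities follow from \eqref{eq:young}.
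\end{proof}

Both inequalities are equalities in the \textit{flat case}, where the padding is circular, each $x_j$ is a random multiple of $(1,\dots,1)\in\R^D$, and $w$ is a multiple of $\mathbf1=(1,\dots,1)\in\R^K$.

\begin{theorem}\label{thm:gc}
Under Assumption~\ref{a1},
\[
\E(\F_\gp)\le\frac{K(N-1)}{(\sqrt{n-1}+\sqrt{N-1})^2}\,M,
\]
and equality is attained for all $K,m,n,N$.
\end{theorem}
\begin{proof}
Fix an output channel $i$. Let $I$ be the set of the $n'=n-n/N$ input channels outside its group, and let $s=\sum_{j\in I}w_{ij}$. The residual kernels are $r_{ij}=w_{ij}$ for $j\in I$, and they are free for $j\notin I$. Choose each free one to be $-\theta sN/n$. By Lemma~\ref{lem:split} and $\|s\|^2\le n'\sum_{j\in I}\|w_{ij}\|^2$, the error in channel $i$ is at most
\begin{equation}\label{eq:theta}
K\Big[\big(1+(N-1)\theta^2\big)\sigma^2+n'(1-\theta)^2\|\mu\|^2\Big]\sum_{j\in I}\|w_{ij}\|^2 .
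\end{equation}
Put $a=\sqrt{n-1}$, $c=\sqrt{N-1}$ and $\theta_*=(ac-1)/(c(a+c))\in[0,1)$. Then
\[
1+(N-1)\theta_*^2=n'(1-\theta_*)^2=\frac{nN}{(a+c)^2}.
\]
Summing over $i$ and using $\bbE\sum_i\sum_{j\in I}\|w_{ij}\|^2=(1-1/N)\bbE\pn{\bW}^2$ proves the bound.

For equality, take the flat case with every $w_{ij}=\mathbf1$. By convexity of \eqref{eq:split}, the free residual kernels may be taken equal. Only the sum of their entries matters, so they may be taken to be multiples of $\mathbf1$. The optimal error is therefore the minimum of \eqref{eq:theta} over $\theta$. This minimum occurs at $\theta_*$ if we choose $(\sigma,\mu)\ne0$ with $(N-1)\theta_*\sigma^2=n'(1-\theta_*)\|\mu\|^2$.
\end{proof}

For BGC, the mean of the input can be cancelled at no cost.

\begin{theorem}\label{thm:bgc}
Let $\tilde\bW^k=(N-1)^{-1}\sum_{l\ne k}\bW^{kl}$. If the channels are i.i.d., then for every $\bW$,
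\begin{equation}\label{eq:exact}
\min_{\bY\in\F_\bal}\bbE_\bx\|\bW\bx-\bY\bx\|^2=\sum_{k=1}^N\sum_{l\ne k}\|\bW^{kl}-\tilde\bW^k\|_A^2 .
\end{equation}
In particular, the error vanishes for $N=2$. For $N\ge3$,
\[
\E(\F_\bal)\le\begin{cases}
\dfrac Kn\Big(1-\dfrac1N\Big)M_0&\text{under Assumption~\ref{a1}},\\[2ex]
\dfrac Kn\Big(1-\dfrac2N\Big)M_0&\text{under Assumptions~\ref{a1} and~\ref{a2}},
\end{cases}
\]
and both bounds are attained by examples with $M_0=M$.
\end{theorem}
\begin{proof}
A convolution belongs to $\F_\bal$ exactly when, in each block row $k$, its off-diagonal blocks have a common value $\mathbf Z^k$. By \eqref{eq:split}, its error is at least $\sum_k\sum_{l\ne k}\|\bW^{kl}-\mathbf Z^k\|_A^2$, and this is minimized by $\mathbf Z^k=\tilde\bW^k$. Make this choice and keep the diagonal blocks of $\bW$. The residual blocks then sum to zero in each block row, so the $B$-term of \eqref{eq:split} vanishes. This proves \eqref{eq:exact}.

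By Lemma~\ref{lem:split}, the right-hand side of \eqref{eq:exact} is at most
\begin{equation}\label{eq:var}
K\sigma^2\sum_{k=1}^N\Big(\sum_{l\ne k}\pn{\bW^{kl}}^2-(N-1)\pn{\tilde\bW^k}^2\Big).
\end{equation}
Under Assumption~\ref{a1}, we have $\bbE\pn{\bW^{kl}}^2=N^{-2}\bbE\pn{\bW}^2$, and dropping the negative term gives the first bound. Under Assumption~\ref{a2}, we also have $(N-1)\bbE\pn{\tilde\bW^k}^2=N^{-2}\bbE\pn{\bW}^2$, which gives the second.

In the flat case with $\mu=0$, \eqref{eq:var} equals \eqref{eq:exact}. Centered i.i.d.\ multiples of $\mathbf1$ as kernels therefore attain the second bound. For the first, let $\phi$ be uniform on $[0,2\pi]$. In each block row, give every kernel of the $j$th off-diagonal block the value $\cos(\phi+2\pi j/(N-1))\mathbf1$, and give the diagonal block the value $(\cos\phi)\mathbf1$. The kernels have a common distribution, and $\tilde\bW^k=0$ because $N-1\ge2$.
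\end{proof}

\begin{remark}
Under Assumption~\ref{a1}, Theorem~\ref{thm:bgc} improves the earlier bound by the factor $n(1-1/N)^2\ge4n/9$. Also, for $N\ge3$ the ratio of the best constants for GC and BGC tends to $N$ as $n/N\to\infty$, whereas the earlier bounds differed only by a factor $1-1/N$.
\end{remark}

\subsection{Routed group convolution}
If $\F$ is a linear space, then $\Delta(\F)=1-\dim\F/d$. Thus $\Delta(\F_\bal)=1-2/N$, and no linear family with as many parameters does better. We therefore turn to a nonlinear family of linear maps.

Let $L$ be an integer budget of operations per position, and write
\[
d=Kmn,\qquad \rho=L/d,\qquad \ell=\log d,
\]
with natural logarithms. From now on we assume that
\begin{equation}\label{eq:range}
\rho\le\tfrac23,\qquad \rho\min\{m,n\}\ge\ell^7,\qquad d\ge d_0,
\end{equation}
where $d_0$ is a sufficiently large absolute constant. All implied constants are absolute. Note that $L\ge\ell^7\max\{m,Kn\}$, so $\ell/2\le\log L\le\ell$. Set
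\begin{gather*}
\delta=\ell^{-1/2},\qquad b=\lceil\ell^2\rceil,\qquad G=\lceil m/b\rceil\lceil Kn/b\rceil,\qquad L'=\lfloor(1-\delta)L\rfloor,\\
P=\Big\lfloor\frac{\rho Kn}{\ell^7}\Big\rfloor,\qquad Q=\Big\lfloor\frac{\rho m}{\ell^7}\Big\rfloor,\qquad J=\Big\lceil\frac{2000d}{\delta G}\Big\rceil,\qquad H=1+\Big\lceil\frac{2\ell}\delta\Big\rceil .
\end{gather*}
Split the shifted channels $\hat\bx$ and the output channels into groups of size $b$, padding the last groups if necessary. The family $\F_\rt$ of RGC consists of the maps
\begin{equation}\label{eq:rgc}
\by=\mathbf U\mathbf S\mathbf V\hat\bx+\bar\bW\sum_{j=1}^nx_j .
\end{equation}
Here $\mathbf V$ is a $1\times1$ group convolution with $b$ inputs and $JQH$ outputs per group, and $\mathbf U$ is a $1\times1$ group convolution with $JP$ inputs and $b$ outputs per group. The \textit{routing} $\mathbf S$ is a $\{0,1\}$-matrix with at most $L'$ ones. The balancing term $\bar\bW$ is a convolution from one channel to $m$ channels. All four are parameters, and their sizes depend only on $K,m,n,L$. We check in Section~\ref{sec:cost} that \eqref{eq:rgc} takes at most $L$ operations per position.

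\subsection{Approximability estimate}
A route adds a rank-one matrix $uv^\rT$ to one block. The next lemma shows that, for every matrix, the $PQ$ products of $P+Q$ random vectors correlate with it almost as well as $PQ$ independent random matrices would.

\begin{lemma}\label{lem:dict}
Let $u_1,\dots,u_P,v_1,\dots,v_Q$ be independent standard Gaussian vectors in $\R^b$, where $P,Q,b\ge1$ are arbitrary. If $R\in\R^{b\times b}$ has Frobenius norm $1$ and $0<\rho\le1$, then
\[
\bbP\Big(\max_{\alpha,\beta}u_\alpha^\rT Rv_\beta\ge\sqrt{2\log(PQ/\rho)}-27\Big)\ge\frac{\rho}{1000}.
\]
\end{lemma}
\begin{proof}
It suffices to treat $\rho=1$ with the probability $1/500$. Indeed, we can apply that case to $\lceil1/\rho\rceil\le2/\rho$ batches of $Q$ vectors $v_\beta$ and take a union bound over the batches.

By symmetry and rotation invariance, assume that $P\le Q$ and $R=\operatorname{diag}(\sigma_i)$. Put $\kappa=\sum_i\sigma_i^4$ and
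\[
p=(\sqrt{2\log P}-11)_+,\qquad q=(\sqrt{2\log Q}-11)_+,\qquad t=\sqrt{p^2+q^2}.
\]
Then $p\le q$, $t-11\ge\sqrt{2\log(PQ)}-27$, and
\begin{equation}\label{eq:slack}
\tfrac12p^2+11p\le\log P,\qquad \tfrac12t^2+11t\le\log(PQ).
\end{equation}
We show that the maximum is at least $t-11$ with probability at least $1/500$.

Let $\gamma$ be the standard Gaussian measure, and let $f_\lambda$ be the density of $\nu_\lambda=\mathcal N(0,I+\lambda^2R^2)$ with respect to $\gamma$. Under $\nu_\lambda$, the variable $\log f_\lambda$ has the law of $\frac12\sum_i(\lambda^2\sigma_i^2g_i^2-\log(1+\lambda^2\sigma_i^2))$ with independent standard normal $g_i$. Its mean is at most $\lambda^4\kappa/4$ and its variance is $\lambda^4\kappa/2$. By Chebyshev's inequality and \eqref{eq:slack},
\begin{equation}\label{eq:tilt}
\nu_\lambda(f_\lambda>P)\le1/121\qquad\text{whenever }\lambda^4\kappa\le2p^2 .
\end{equation}

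\textit{Case 1: $t^4\kappa\le2p^2$.} Let $\nu$ be the law of $(u,v)$, where $u=z+tRv$ and $z,v$ are independent standard Gaussian vectors. Its marginals are $\nu_t$ and $\gamma$. Its density $f$ with respect to $\gamma\otimes\gamma$ satisfies
\[
\log f=t\,z^\rT Rv+\tfrac12t^2\|Rv\|^2,\qquad\text{while}\qquad u^\rT Rv=z^\rT Rv+t\|Rv\|^2.
\]
The first variable has mean $t^2/2$ and variance $t^2+t^4\kappa/2\le2t^2$. The second has mean $t$ and variance $1+2t^2\kappa\le3$, since $2p^2\le t^2$. By Chebyshev's inequality, \eqref{eq:slack} and \eqref{eq:tilt}, the set
\[
E=\{(u,v):u^\rT Rv\ge t-11,\ f(u,v)\le PQ,\ f_t(u)\le P\}
\]
has measure $\nu(E)\ge1-6/121\ge1/2$.

Let $F=f1_E$ and $Z=\sum_{\alpha,\beta}F(u_\alpha,v_\beta)$, so that $\bbE Z=PQ\,\nu(E)$. We have
\[
F\le PQ,\qquad \int F(u,v)\,d\gamma(v)\le P,\qquad \int F(u,v)\,d\gamma(u)\le1 .
\]
Expand $Z^2$ according to whether two pairs $(\alpha,\beta)$ share both indices, only $\alpha$, only $\beta$, or neither. This gives
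\[
\bbE Z^2\le\big(PQ\cdot PQ+PQ^2\cdot P+P^2Q+P^2Q^2\big)\nu(E)\le4P^2Q^2\nu(E).
\]
Hence $\bbP(Z>0)\ge(\bbE Z)^2/\bbE Z^2\ge1/8$.

\textit{Case 2: $t^4\kappa>2p^2$.} Here $q>0$. Choose $\lambda\ge0$ with $\lambda^4\kappa=2p^2$. Under $\nu_\lambda$, the mean of $\|Ru\|^2$ is
\[
1+\lambda^2\kappa=1+p\sqrt{2\kappa}\ge1+2p^2/t^2\ge t^2/q^2 .
\]
Its deviation from the mean has the form $X=\sum_ia_i(g_i^2-1)$, so $\bbE X^4\le15(\bbE X^2)^2$. H\"older's inequality gives $(\bbE|X|)^2\ge\bbE X^2/15$, and the Cauchy--Schwarz inequality gives $(\bbE|X|/2)^2=(\bbE X_+)^2\le\bbE X^2\,\bbP(X>0)$. Thus $\bbP(X>0)\ge1/60$. With \eqref{eq:tilt}, we get
\[
\gamma(\|Ru\|\ge t/q)\ge\frac1P\Big(\frac1{60}-\frac1{121}\Big)\ge\frac1{120P}.
\]
So some $u_\alpha$ has $\|Ru_\alpha\|\ge t/q$, with probability at least $1-e^{-1/120}\ge1/121$. Given such a vector, each $v_\beta$ independently satisfies $u_\alpha^\rT Rv_\beta\ge t$ with probability at least $(2\pi)^{-1/2}e^{-(q+1)^2/2}\ge1/(3Q)$. Some $v_\beta$ does so with probability at least $1-e^{-1/3}\ge1/4$. The total probability is at least $1/484$.
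\end{proof}

We can now prove our main upper bound.

\begin{theorem}\label{thm:rgc}
There is an absolute constant $C$ such that the following holds under \eqref{eq:range}, with
\[
\varepsilon=\exp\big(-2\rho(\log L-C\sqrt\ell)\big).
\]
For every $\bW$, there is $\bY\in\F_\rt$ such that $\pn{\bW-\bY}^2\le\varepsilon\pn{\bW}^2$ and such that, for every input with i.i.d.\ channels,
\[
\bbE_\bx\|\bW\bx-\bY\bx\|^2\le\frac Kn\,\varepsilon\,\pn{\bW}^2\,\bbE\|\bx-\bbE\bx\|^2 .
\]
In particular, if $L=2Kmn/N$, then Assumption~\ref{a1} implies
\[
\E(\F_\rt)\le\frac Kn\,L^{-(4-O(\ell^{-1/2}))/N}M_0 .
\]
\end{theorem}
\begin{proof}
We may assume $\pn{\bW}=1$, since a scalar can be absorbed into $\mathbf V$ and $\bar\bW$. Pad $\bW$ with zeros and view it as an array of $G$ blocks of size $b\times b$. Deleting the padding at the end cannot increase the error. By \eqref{eq:range}, $d\le Gb^2\le(1+O(\delta))d$. Put
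\[
t=\sqrt{2\log(PQ/\rho)}-27,\qquad \chi=\frac{t}{(\sqrt b+\sqrt{6\ell})^2},\qquad \omega=\frac{(1-\delta)^2\chi^2}{G}.
\]
Since $L/(4\ell^{14})\le PQ/\rho\le L$, we have $t>0$ and
\begin{equation}\label{eq:omega}
\omega d\ge(1-O(\delta))t^2\ge2\log L-O(\sqrt\ell)\ge1 .
\end{equation}

\textit{Step 1: dictionaries.} A dictionary is a list of unit vectors $u_1,\dots,u_P$ and $v_1,\dots,v_Q$ in $\R^b$. It \textit{matches} a block $R$ if $u_\alpha^\rT Rv_\beta\ge\chi\pn{R}$ for some $\alpha,\beta$. Draw a dictionary by normalizing independent standard Gaussian vectors. By Gaussian concentration, each of these vectors has norm above $\sqrt b+\sqrt{6\ell}$ with probability at most $d^{-3}$. As $(P+Q)d^{-3}\le2d^{-2}\le\rho/2000$, Lemma~\ref{lem:dict} shows that any fixed block is matched with probability at least $p_0=\rho/2000$.

\textit{Step 2: one round.} Let the current residual have squared norm $\mathsf e$, with $d^{-2}<\mathsf e\le1$. Call a block $R$ \textit{heavy} if $\pn{R}^2\ge(1-\delta)\mathsf e/G$. The heavy blocks have total squared norm at least $\delta\mathsf e$. By averaging, there is a dictionary for which the heavy matched blocks have total squared norm at least $p_0\delta\mathsf e$. Fix it, and visit each of these blocks once.

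For such a block, choose $\alpha,\beta$ with $c_*=u_\alpha^\rT Rv_\beta\ge\chi\pn{R}$. By \eqref{eq:omega}, $1\ge c_*^2\ge\omega\mathsf e\ge d^{-3}$. Since $(1-\delta)^{H-1}\le d^{-2}$, there is a scale $c\in\{(1-\delta)^i:0\le i<H\}$ with $(1-\delta)c_*\le c\le c_*$. Subtract $c\,u_\alpha v_\beta^\rT$ from $R$. The squared norm drops by
\[
c_*^2-(c_*-c)^2\ge(1-\delta)\chi^2\pn{R}^2\ge\omega\mathsf e .
\]
Each subtraction therefore multiplies the squared norm of the residual by at most $e^{-\omega}$. A complete round multiplies it by at most $1-(1-\delta)\chi^2p_0\delta\le e^{-p_0\delta G\omega}$.

\textit{Step 3: iteration.} Start from $\bW$ and repeat Step~2, with a new dictionary in each round. Stop as soon as $L'$ subtractions have been made, or $J$ rounds are complete, or the squared norm is at most $d^{-2}$. Since $Jp_0\delta G\ge L$, the final squared norm is at most $\max\{e^{-\omega L'},d^{-2}\}$. By \eqref{eq:omega}, this is at most $\varepsilon$ for a suitable $C$.

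Let each diagonal block of $\mathbf V$ have as its rows all vectors $c\,v_\beta^\rT$, over all rounds, indices $\beta$ and scales $c$. Let each diagonal block of $\mathbf U$ have as its columns all vectors $u_\alpha$ from all rounds. Unused rounds are filled with zeros. For a subtraction in block $(k,l)$, put a one in $\mathbf S$ that joins the row $c\,v_\beta^\rT$ of input group $l$ to the column $u_\alpha$ of output group $k$, both from the round in question. These positions are distinct, and $\mathbf{USV}$ is the sum of the subtracted matrices. Hence $\pn{\bW-\mathbf{USV}}^2\le\varepsilon$.

\textit{Step 4: balancing.} Let $r_{ij}$ be the kernels of $\bW-\mathbf{USV}$, and give $\bar\bW$ the kernels $\bar r_i=n^{-1}\sum_jr_{ij}$. The final residual has kernels $r_{ij}-\bar r_i$. They sum to zero over $j$, and their total squared norm is no larger than before. Lemma~\ref{lem:split} now gives the bound on the output error.
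\end{proof}

\subsection{Computational cost and optimality}\label{sec:cost}
A \textit{program} starts from $0$ and the $Kn$ entries of $\hat\bx$ at one position. Each operation adds or subtracts two available values, or multiplies one of them by an arbitrary real constant. At the end, $m$ available values are designated as outputs. The \textit{multiplicative depth} is the largest number of multiplications on a path in the program. Let $\C(L,h)$ be the set of convolutions computed by programs with at most $L$ operations and multiplicative depth at most $h$.

We have $J=O(\ell^{9/2})$ and $H=O(\ell^{3/2})$. Thus $\mathbf V$ takes at most $4KnJQH=O(L/\ell)$ operations, and $\mathbf U$ takes at most $2mJP=O(L/\ell)$. The balancing term takes at most $Kn+2Km=O(L/\ell)$, and $\mathbf S$ takes at most $L'$. The total is at most $(1-\delta)L+O(L/\ell)\le L$, so
\begin{equation}\label{eq:cost}
\F_\rt\subset\C(L,2).
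\end{equation}
BGC has $2Kmn/N$ weights, each used once per position. RGC with $L=2Kmn/N$ is therefore no more expensive, even if a multiply--add is counted as one operation for BGC and as two for RGC.

The lower bound uses two classical results.
\begin{itemize}
\item[(W)] If $p\ge s\ge1$ and $k\ge1$, then $p$ real polynomials of degree at most $k$ in $s$ variables take at most $(8ekp/s)^s$ sign patterns in $\{-,0,+\}^p$ \citep{warren,gj}.
\item[(S)] If $g$ is standard Gaussian in $\R^d$ and $\mathcal Q\subset\R^d$ has at most $e^{rd}$ points, then $\bbE\min_{z\in\mathcal Q}\|g-z\|^2\ge de^{-2r}$. This is the converse of Shannon's rate--distortion theorem \citep[Chapter~10]{ct}.
\end{itemize}

\begin{theorem}\label{thm:low}
Assume \eqref{eq:range} and let $1\le h\le L$. Then
\[
\Delta(\C(L,h))\ge\exp\big(-2\rho(\Lambda+7\log\ell)\big),\qquad \Lambda=\max\Big\{\log L,\ \frac{\log(h/\rho)}{1-\rho}\Big\}.
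\]
\end{theorem}
\begin{proof}
Put $r=\rho(\Lambda+6\log\ell)$ and $\eta=e^{-r}/\sqrt\ell$. Since $h/\rho\le d$, we have $\Lambda\le3\ell$ and $r\le4\rho(\ell-1)\le3\ell$.

\textit{Step 1: counting graphs.} Delete the operations on which no output depends, and forget the real constants and the order of execution. Call what remains a \textit{skeleton}. Suppose it has $a$ additions or subtractions and $s$ multiplications, and number the operations of each kind arbitrarily. There are at most $3L$ available values, so listing the ordered operands, the signs and the outputs gives at most $2^a(3L)^{2a+s+m}$ descriptions.

The $a!\,s!$ numberings of one skeleton have different descriptions. Indeed, a renumbering that preserves the description fixes the outputs, hence their operands, and inductively every operation. Using $(3L)^j/j!\le e^{3L}$ and $m\log(3L)\le L$, we find that there are at most $L^ae^{O(L)}$ such skeletons.

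\textit{Step 2: rounding.} Consider the grid formed by $0$ and the points $\pm d^{-10}(1+\eta)^i$ with $0\le i\le\lceil40\ell/\eta\rceil$. Its range contains $[-d^{10},d^{10}]$, and it has $\Theta=O(\ell^{3/2}e^r)$ gaps. For $\theta\in(0,1)$ and $y$ in a gap $[z,z']$, let $q_\theta(y)=z'$ if $y>z+\theta(z'-z)$, and let $q_\theta(y)=z$ otherwise. For uniformly distributed $\theta$,
\begin{equation}\label{eq:dither}
\bbE_\theta q_\theta(y)=y,\qquad \bbE_\theta(q_\theta(y)-y)^2\le\eta^2y^2+d^{-20}.
\end{equation}
We apply $q_\theta$ to matrices entrywise.

Let $\mathcal K$ be the set of real multiples of members of $\C(L,h)$ whose norm is at most $d^{10}$. For one skeleton, the entries of these multiples are polynomials of degree at most $h+1$ in $s+1$ variables. For fixed $\theta$, the rounded matrix is determined by the signs of $d\Theta$ such polynomials. By (W) and $(L/(s+1))^{s+1}\le e^L$, the number of rounded matrices is at most
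\[
\Big(\frac{8e(h+1)d\Theta}{s+1}\Big)^{s+1}\le e^{O(L)}\Big(\frac{h\Theta}\rho\Big)^{s+1}.
\]
Because $\rho\le2/3$,
\[
\log(h\Theta/\rho)\le(1-\rho)\Lambda+r+\tfrac32\log\ell+O(1)\le\Lambda+\tfrac{11}2\log\ell+O(1).
\]
We also have $\log L\le\Lambda$. Summing over all skeletons with $a+s\le L$ gives, for every $\theta$,
\begin{equation}\label{eq:count}
\log|q_\theta(\mathcal K)|\le L\big(\Lambda+\tfrac{11}2\log\ell+O(1)\big)\le rd .
\end{equation}

\textit{Step 3: distortion.} Write $\Delta=\Delta(\C(L,h))$ and let $\bW$ be Gaussian. By separability and dominated convergence, some finite set $\C_0\subset\C(L,h)$ has $\Delta(\C_0)\le\Delta+d^{-19}$. If $\pn{\bW}\le d^{10}$, let $\bY$ be the orthogonal projection of $\bW$ onto the nearest of the spaces $\R\mathbf Z$ with $\mathbf Z\in\C_0$. Otherwise, let $\bY=0$. Then $\bY\in\mathcal K$, and $\bY$ is orthogonal to $\bW-\bY$. Since $\bbE\pn{\bW}^4\le3d^2$,
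\[
\Delta':=d^{-1}\bbE\pn{\bW-\bY}^2\le\Delta+4d^{-19},\qquad \bbE\pn{\bY}^2=d(1-\Delta').
\]
Apply (S) to the set in \eqref{eq:count} and average over $\theta$. By \eqref{eq:dither},
\[
e^{-2r}\le\frac1d\,\bbE\pn{\bW-q_\theta(\bY)}^2\le\Delta'+\eta^2(1-\Delta')+d^{-20}\le(1-\eta^2)\Delta+\eta^2+5d^{-19}.
\]
As $\eta^2=e^{-2r}/\ell\le1/2$ and $1-e^{-2r}\le2r\le8\rho(\ell-1)$, it follows that
\[
\Delta\ge\frac{e^{-2r}}{1+(1-e^{-2r})/(\ell-1)}-10d^{-19}\ge e^{-2r-8\rho}-10d^{-19}\ge e^{-2r-9\rho}.
\]
The last step uses $e^{-2r}\ge d^{-6}$ and $\rho\ge1/d$. Since $9\le2\log\ell$, the theorem follows.
\end{proof}

\begin{corollary}\label{cor:opt}
Assume \eqref{eq:range}. For $\F=\F_\rt$, and for $\F=\C(L,h)$ with $2\le h\le\rho L^{1-\rho}$,
\[
\log\frac1{\Delta(\F)}=\big(2+O(\ell^{-1/2})\big)\,\rho\log L .
\]
With no restriction on depth, $\log(1/\Delta(\C(L,L)))$ has order $\rho\log L$. It equals $(2+o(1))\rho\log L$ if $\rho\to0$ and $\rho=d^{-o(1)}$.
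\end{corollary}
\begin{proof}
The range of $h$ contains $2$. Indeed, if $\rho\le1/\ell$, then $\rho L^{1-\rho}\ge\rho^2d/e\ge\ell^{14}/e$, and otherwise $\rho L^{1-\rho}\ge d^{1/3}/\ell^2$. In this range $\Lambda=\log L$, while $h=L$ gives $\Lambda=\ell/(1-\rho)\le6\log L$. All claims now follow from Theorem~\ref{thm:rgc}, \eqref{eq:cost} and Theorem~\ref{thm:low}.
\end{proof}

\section{Comparison with existing works}\label{sec:comp}
\begin{table}[ht]
\caption{Upper bounds on $\E/M$ for $N\ge3$, and the relative error $\Delta$ in the Gaussian model. The last row assumes \eqref{eq:range} with $L=2Kmn/N$.}
\label{tab}
\resizebox{\textwidth}{!}{
\begin{tabular}{lccc}
\toprule
Method & Assumption~\ref{a1} & Assumptions~\ref{a1} and~\ref{a2} & $\Delta$\\
\midrule
GC \citep{bgc} & $K(1-1/N)^2$ & $(K/n)(1-1/N)$ & \\
BGC \citep{bgc} & $K(1-1/N)^3$ & $(K/n)(1-1/N)^2$ & \\
\midrule
GC (Theorem~\ref{thm:gc}) & $K(N-1)/(\sqrt{n-1}+\sqrt{N-1})^2$ & as above & $1-1/N$\\
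BGC (Theorem~\ref{thm:bgc}) & $(K/n)(1-1/N)$ & $(K/n)(1-2/N)$ & $1-2/N$\\
RGC (Theorem~\ref{thm:rgc}) & $(K/n)L^{-(4-o(1))/N}$ & $(K/n)L^{-(4-o(1))/N}$ & $L^{-(4+o(1))/N}$\\
\bottomrule
\end{tabular}}
\end{table}

Table~\ref{tab} sets our estimates beside those of \citet{bgc}, to whom the error measure and the use of a balancing term are due. Their gain from GC to BGC is one power of $1-1/N$, whereas RGC gains a number of powers of order $\log L$. Shuffled, learnable and two-level group convolutions \citep{shuffle,condense,flgc,tlgc} are programs of bounded multiplicative depth. Theorem~\ref{thm:low} thus limits each of them in terms of its operation count.

Saving a logarithmic factor by precomputing tables of linear forms goes back to \citet{lupanov}, and it underlies the mailman algorithm \citep{mailman}. For exact multiplication by matrices with bounded integer entries, the optimal leading constant was found by \citet{nechiporuk} and \citet{pippenger}. \citet{sergeev} showed that depth three attains it for Boolean matrices. The idea of working with tables on both the input and the output side comes from this line of work. Together with scalar quantization, these results already lead to the exponent $2\rho\log d$ for Gaussian weights at high precision, that is, when $\rho\ell\to\infty$, and we claim no novelty for that special case of the upper bound. Theorem~\ref{thm:rgc} holds for every real matrix, and it keeps the optimal constant when the budget amounts to less than one bit per weight. Theorem~\ref{thm:low} concerns approximate computation with unrestricted real constants, so it is not covered by counting exact circuits.

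The closest work on approximate products is linear computation coding \citep{mgb20,mgb21}, which greedily factors a matrix into a codebook and sparse wiring matrices. On numerical grounds, \citet{mgb20} conjectured a scaling law for their scheme. For $k$ columns and $\rho$ additions per entry, its leading term is a relative squared error of $k^{-2\rho}$. For $k\times k$ matrices and fixed $\rho$, we prove that $k^{-(4-o(1))\rho}$ is attainable, and that this exponent is optimal in the depth range of Corollary~\ref{cor:opt}. Unlike RGC, their scheme has been shown to work at practical sizes. One-sided dictionaries also appear in the lookup-based convolution of \citet{lcnn}.

Finally, the iteration in Theorem~\ref{thm:rgc} is a form of matching pursuit \citep{mz}, used in the spirit of sparse regression codes \citep{vst}. The second moment computation in Lemma~\ref{lem:dict} follows the mutual covering argument of \citet{egvdm}. Controlling real parameters by sign patterns is a standard device \citep{warren,gj}.

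\section{Conclusion}\label{sec:conc}
We determined the exact error of BGC and the best constants in the approximability estimates of GC and BGC. We then showed that, within the cost of BGC, the relative error $1-2/N$ can be replaced by $L^{-(4-o(1))/N}$, and we proved a matching lower bound.

Three limitations remain. First, Theorems~\ref{thm:gc} and~\ref{thm:bgc} hold at every size, but the results on RGC are asymptotic. Their constants are far too large for current networks, RGC has many hidden channels, and we report no experiments. Second, for fixed $\rho$ and unrestricted multiplicative depth, the exponents in our upper and lower bounds differ by the factor $1/(1-\rho)$. Third, our cost model treats each position separately, so it excludes algorithms such as the fast Fourier transform that share work between positions.

\end{document}
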